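\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\h}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}[1]{\mathbf{x}^{(#1)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}
\title{Sharp Iteration Complexity of the Adaptive Schemes\\ for the $L_1/L_2$ Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Yan, Rahimi, and Lou proved that their scheme $L_1/L_2$-A2 has a subsequence converging to a critical point if its iterates are bounded. Later work added a local linear rate under the same assumption. In this paper, we drop the assumption and determine the worst-case complexity of the scheme up to absolute constants. For every linear system, A2 finds an $\epsilon$-critical point in $O(\alpha_0^2(\epsilon^{-2}+\kappa\epsilon^{-4}))$ iterations, where $\alpha_0$ is the initial ratio and $\kappa$ is the proximal parameter times the initial $L_1$ norm. This bound is attained by convergent runs in only $O(\alpha_0^2\log(\alpha_0/\epsilon))$ variables. In a fixed dimension the exponent improves from $4$ to $2$, with a constant that must grow exponentially in the dimension. Lastly, an explicit rule for the proximal parameter achieves $O(\alpha_0^2\epsilon^{-2})$ in all dimensions, and no rule does better.
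\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} signals of practical interest have few nonzero coefficients, and compressed sensing exploits this to recover them from an underdetermined system $A\h x=\h b$. Throughout, $A\in\R^{m\times n}$ has full row rank and $\h b\ne\h 0$. Finding the sparsest solution is NP-hard \cite{Nat}, so one minimizes a surrogate, classically the $L_1$ norm \cite{CDS}. A surrogate that shares the scale invariance of sparsity leads to the ratio model \cite{RWDL},
\begin{equation}\label{eq:model}
\min_{\h x\in\R^n}\ \alpha(\h x):=\frac{\|\h x\|_1}{\|\h x\|_2}\quad\text{s.t.}\quad A\h x=\h b .
\end{equation}

Wang, Yan, Rahimi, and Lou \cite{WYRL} proposed two adaptive schemes for \eqref{eq:model}, called A1 and A2. Their main theorem \cite[Theorem 1]{WYRL} says that a bounded sequence generated by A2 has a subsequence converging to a critical point. Zeng, Yu, and Pong \cite{ZYP} showed that such a sequence converges as a whole, at a locally linear rate. Both results assume boundedness, which can fail, and neither tells how many iterations a given accuracy requires.

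This paper answers that question. Let $\alpha_0$ be the initial ratio, $\beta$ the proximal parameter, and $\kappa=\beta\|\x0\|_1$. There are three contributions.
\begin{enumerate}
\item[(1)] Without any boundedness assumption, A2 satisfies the optimality conditions of \eqref{eq:model} to accuracy $\epsilon\le1$ within
\[
\alpha_0^2\left(17\epsilon^{-2}+256\,\kappa\,\epsilon^{-4}\right)
\]
iterations. The matrix and its size do not enter this bound.
\item[(2)] The bound is sharp in $\alpha_0$, $\kappa$, and $\epsilon$ simultaneously, even among bounded runs. For fixed $\alpha_0$ the hard instances have $n=O(\log(1/\epsilon))$, so no factor polynomial in $n$ can lower the exponent $4$.
\item[(3)] The exponent becomes $2$ if the dimension is fixed, or if $\beta$ is rescaled at each step by an explicit rule. It is optimal in both cases.
\end{enumerate}

Section~\ref{sec:schemes} recalls the schemes, and Section~\ref{sec:prev} relates our results to the literature. Upper bounds are proved in Section~\ref{sec:conv} and lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:disc} compares them, and Section~\ref{sec:concl} concludes.

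\section{Numerical schemes}\label{sec:schemes}

\subsection{Adaptive Algorithms}
We write $\|\cdot\|$ for the $L_2$ norm. Let $g(\h x)=\|\h x\|_1$ if $A\h x=\h b$, and $g(\h x)=+\infty$ otherwise. At a feasible point, $\partial g(\h x)=\partial\|\h x\|_1+\operatorname{range}A^T$. Put
\[
\lambda(\h x)=\|\h x\|_1/\|\h x\|^2,\qquad \h v(\h x)=\lambda(\h x)\h x,
\]
so that $\|\h v(\h x)\|=\alpha(\h x)$. From a feasible $\x0$, we iterate
\begin{equation}\label{eq:scheme}
\x{k+1}\in\arg\min_{\h x}\Big\{g(\h x)-\ip{\h v(\x k)}{\h x}+\frac{\beta_k}{2}\|\h x-\x k\|^2\Big\}.
\end{equation}
The choice $\beta_k\equiv\beta>0$ is A2. The choice $\beta_k\equiv0$ is A1, whose subproblem may have no solution; statements about A1 refer to runs in which the solutions exist. We also study the parameter-free \emph{scaled rule}
\begin{equation}\label{eq:scaled}
\beta_k=\lambda(\x k).
\end{equation}
We abbreviate $\alpha_k=\alpha(\x k)$, $\h v_k=\h v(\x k)$, $r_k=\|\x k\|$, and $\Delta_k=\x{k+1}-\x k$. By convexity, \eqref{eq:scheme} is equivalent to
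\begin{equation}\label{eq:opt}
\h v_k-\beta_k\Delta_k\in\partial g(\x{k+1}).
\end{equation}

\subsection{Stopping Criterion}
As in \cite{WYRL}, a feasible $\h x$ is a critical point if $\h v(\h x)\in\partial g(\h x)$. We measure the residual of this condition by
\[
\rho(\h x)=\operatorname{dist}\big(\h v(\h x),\partial g(\h x)\big),\qquad \rho_k=\rho(\x k),\qquad
T(\epsilon)=\inf\{k\ge0:\rho_k\le\epsilon\}.
\]
Replacing $(\h b,\x0,\beta)$ by $(c\h b,c\x0,\beta/c)$ with $c>0$ multiplies all iterates by $c$ and leaves $\alpha_k$, $\rho_k$, and $\kappa$ unchanged.

The residual controls two other common measures. Let $L=1/\|A^T(AA^T)^{-1}\h b\|$, so that $\|\h x\|\ge1/L$ for all feasible $\h x$. The shortest subgradient of the constrained ratio has norm $\rho(\h x)/\|\h x\|\le L\rho(\h x)$; see \cite[Section 4]{ZYP}. The analysis in \cite{WYRL} uses $\Phi(\x k)=-\beta\Delta_k$, and \eqref{eq:opt} together with the monotonicity of $\partial g$ gives $\|\Phi(\x k)\|\le\rho_k$.

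\section{Connections to previous works}\label{sec:prev}

\subsection{Asymptotic Convergence}
The closest work is \cite{ZYP}, where the linear rate for bounded runs is derived from a Kurdyka--\L ojasiewicz (KL) exponent of $1/2$. The constants in that rate, and the iteration at which it starts, depend on the instance. KL analyses of more general fractional programs appear in \cite{BDL,ZL}. Chen, Pan, and Qi \cite{CPQ} recently proved finite termination of a manifold proximal method for polyhedral support functions on the sphere. Like them, we project subgradients onto polyhedral cells in Lemma~\ref{lem:sard}; our estimate is global and has explicit constants. Its form, which confines nearly critical values to a few short intervals, follows Yomdin's quantitative Sard theorem \cite{Yom}.

\subsection{Difference-of-Convex and Inverse Power Methods}
For a fixed difference-of-convex objective with a smooth component, complexity bounds of order $\epsilon^{-2}$ are known \cite{AKZ,GT}. A2 behaves differently because its guaranteed decrease is divided by $\|\x{k+1}\|$, which can grow like $\sqrt k$. As noted in \cite{WYRL}, A1 and A2 are related to the inverse power methods of \cite{HB,BLUB}. Those methods treat homogeneous problems, in which iterates can be renormalized. The rule \eqref{eq:scaled} imitates this under an affine constraint.

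\subsection{Worst-Case Constructions}
Our hard instances borrow several ideas. Repeated folding describes exponentially many linear pieces with few variables, as in Ben-Tal and Nemirovski \cite{BN} and in Yarotsky's approximation of the square \cite{Yar}. Bach, Disser, Huiberts, and Mosis \cite{BDHM} use a slightly tilted quadratic to lead the active-set method through exponentially many vertices. To obtain the sharp power of $\epsilon$, we need in addition that a path with $M$ edges in a bounded region has slope of order $M^{-1/2}$ throughout. For this we use a multiscale curve in the spirit of Whitney's example \cite{Whi} and Assouad's snowflake embedding \cite{Ass}. The proofs below do not invoke any of these results.

\section{Convergence analysis}\label{sec:conv}
The upper bounds rest on three lemmas, which are proved in the Appendix. The first refines \cite[Lemma 1]{WYRL}.

\begin{lemma}[Decrease]\label{lem:dec}
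For arbitrary $\beta_k\ge0$, the sequence $\alpha_k$ is nonincreasing, and
\begin{align}
\beta_k\|\Delta_k\|^2&\le r_{k+1}(\alpha_k-\alpha_{k+1}),\label{eq:dec1}\\
\rho_{k+1}^2&\le(4\alpha_0+2\beta_kr_{k+1})(\alpha_k-\alpha_{k+1}).\label{eq:dec2}
\end{align}
\end{lemma}

The second lemma takes the place of the boundedness assumption.

\begin{lemma}[Growth]\label{lem:growth}
Let $\beta_k\equiv\beta\ge0$ and $R_N=\max_{0\le k\le N}r_k$. Then
\[
\beta R_N\le2\alpha_0+2\kappa/\alpha_0+4\sqrt{\kappa N}.
\]
\end{lemma}

The third concerns the model only.

\begin{lemma}[Nearly critical values]\label{lem:sard}
For each feasible $\h x$ there are numbers $\nu_1,\nu_2$, depending only on $A$, $\h b$, and $\operatorname{sign}(\h x)$, such that
\[
\min_{i=1,2}|\alpha(\h x)-\nu_i|\le2\rho(\h x)
\qquad\text{and}\qquad
0\le\nu_1-\alpha(\h x)\le\tfrac12\big(L\|\h x\|\rho(\h x)\big)^2 .
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
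Let $\beta_k\equiv\beta\ge0$. For all $A$, $\h b$, feasible $\x0$, and $N\ge1$,
\begin{equation}\label{eq:sum}
\sum_{k=1}^N\rho_k^2\le8\alpha_0^2+4\kappa+8\alpha_0\sqrt{\kappa N}.
\end{equation}
Consequently, $T(\epsilon)\le\alpha_0^2(17\epsilon^{-2}+256\kappa\epsilon^{-4})$ for $0<\epsilon\le1$.
\end{theorem}
\begin{proof}
Summing \eqref{eq:dec2} bounds the left side of \eqref{eq:sum} by $(4\alpha_0+2\beta R_N)\alpha_0$, and Lemma~\ref{lem:growth} gives \eqref{eq:sum}. If $\rho_1,\dots,\rho_N>\epsilon$, then $N\epsilon^2<16\alpha_0^2+8\kappa$ or $N\epsilon^2<16\alpha_0\sqrt{\kappa N}$. Since $\epsilon\le1\le\alpha_0$, either case implies $N<\alpha_0^2(16\epsilon^{-2}+256\kappa\epsilon^{-4})$.
\end{proof}

The term $\epsilon^{-4}$ disappears under the scaled rule.

\begin{theorem}\label{thm:scaled}
Under \eqref{eq:scaled}, $\sum_{k\ge1}\rho_k^2\le10\alpha_0^2$. Hence $\rho_k\to0$ and $T(\epsilon)\le1+10\alpha_0^2\epsilon^{-2}$.
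\end{theorem}
\begin{proof}
Here $\beta_k=\alpha_k/r_k$, so \eqref{eq:dec1} gives $(r_{k+1}-r_k)^2\le r_kr_{k+1}$. Thus $r_{k+1}\le3r_k$ and $\beta_kr_{k+1}\le3\alpha_0$. It remains to sum \eqref{eq:dec2}.
\end{proof}

For constant $\beta$, the dependence on $\epsilon$ improves if the constants may depend on $n$.

\begin{theorem}\label{thm:fixed}
Let $\beta_k\equiv\beta\ge0$ and $0<\epsilon<1$.
\begin{enumerate}
\item[(a)] For an absolute constant $C$, we have $T(\epsilon)\le C(3^n\alpha_0\epsilon^{-1}+9^n\kappa\epsilon^{-2})$.
\item[(b)] If $r_k\le R$ for all $k$, then the number of indices $k\ge1$ with $\rho_k>\epsilon$ is at most
\[
3^{n+1}(4\alpha_0+2\beta R)(LR)^2\big\lceil\log_2(\sqrt n/\epsilon)\big\rceil .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $N$ and put $D=4\alpha_0+2\beta R_N$. For $\eta>0$, let $\mathcal K_\eta$ be the set of $k\in\{1,\dots,N\}$ with $\eta<\rho_k\le2\eta$. By Lemma~\ref{lem:dec}, the values $\alpha_k$ with $k\in\mathcal K_\eta$ are more than $\eta^2/D$ apart. There are $3^n$ sign vectors. By Lemma~\ref{lem:sard}, these values are therefore covered by $2\cdot3^n$ intervals of length $8\eta$, and also by $3^n$ intervals of length $2(LR_N\eta)^2$. Moreover, $LR_N\ge1$, and \eqref{eq:dec2} shows that $\mathcal K_\eta$ is empty unless $\eta\le D$. Hence
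\begin{equation}\label{eq:count}
|\mathcal K_\eta|\le18\cdot3^nD/\eta
\qquad\text{and}\qquad
|\mathcal K_\eta|\le3^{n+1}D(LR_N)^2 .
\end{equation}
Suppose that $\rho_1,\dots,\rho_N>\epsilon$. We sum the first bound over $\eta=2^i\epsilon$, $i\ge0$, and apply Lemma~\ref{lem:growth} to get
\[
N\le36\cdot3^n\big(8\alpha_0+4\kappa+8\sqrt{\kappa N}\big)/\epsilon .
\]
Solving for $N$ proves (a). For (b), note that $\rho(\h x)^2\le\|\operatorname{sign}(\h x)-\h v(\h x)\|^2=\|\h x\|_0-\alpha(\h x)^2\le n$. Thus only $\lceil\log_2(\sqrt n/\epsilon)\rceil$ of the sets $\mathcal K_{2^i\epsilon}$ can be nonempty. We sum the second bound over them and let $N\to\infty$.
\end{proof}

\begin{remark}\label{rem:conv}
For a bounded run of A2, the second bound in \eqref{eq:count} with $\eta=2^{-i}\sqrt n$ gives $\sum_k\rho_k<\infty$. Since $\beta\|\Delta_k\|\le\rho_k$, the whole sequence converges. The limit is critical because $\partial g$ has a closed graph. This recovers \cite[Theorem 1]{WYRL} and \cite[Proposition 4.1]{ZYP}.
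\end{remark}

\section{Worst-case instances}\label{sec:lower}
We now show that Theorems~\ref{thm:upper} and~\ref{thm:scaled} are sharp. The instances are built from a long polygonal curve that the iteration is forced to follow. The curve is constructed in the Appendix.

\begin{lemma}[Slow curve]\label{lem:curve}
There are absolute constants $c_0>0$ and $B\in\mathbb N$, $B>65$, with the following property. For every $d\ge1$ and $M=2^{d-1}B$, there is a continuous, periodic, piecewise affine curve $\Gamma:\R\to\R^{24d+8B+5}$ such that:
\begin{enumerate}
\item[(a)] $\Gamma(u)\ge\h0$, $\|\Gamma(u)\|_1=1$, and $\|\Gamma(u)\|\ge3/4$ for all $u$. The curve has constant speed $\sigma\in[c_0M^{-1/2},1/24]$.
\item[(b)] $\ip{\Gamma(u)}{\Gamma'(u+)}\ge\sigma^2/2$ for $0\le u\le M$.
\item[(c)] For every $t\in[0,M-2]$ and $\omega\ge1$, there are $s\in(t,t+2/\omega)$ and a vector $\bmu$ with entries in $[0,1]$ such that $\h y=\Gamma(s)-\omega(\Gamma(s)-\Gamma(t))$ satisfies
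\begin{equation}\label{eq:cert}
\ip{\h y}{\Gamma(s)-\Gamma(u)}=\ip{\bmu}{\Gamma(u)}\ge0\qquad\text{for all }u\in\R .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C,\epsilon_0>0$ such that the following holds for all $\bar\alpha\ge\sqrt2$ and $0<\epsilon<\epsilon_0$. In both parts, the instance $(A,\h b,\x0)$ satisfies $\alpha_0\le\bar\alpha$ and $n\le C\bar\alpha^2\log(\bar\alpha/\epsilon)$, and the iterates are bounded.
\begin{enumerate}
\item[(a)] There is an instance, with $\x0$ an $L_1$ minimizer, on which $T(\epsilon)\ge c\bar\alpha^2\epsilon^{-2}$ for every choice of the parameters $\beta_k\ge0$. When $\beta_k=0$ and \eqref{eq:scheme} has several solutions, this refers to a suitable choice among them.
\item[(b)] For every $\kappa>0$, there are an instance and a $\beta>0$ with $\beta\|\x0\|_1=\kappa$ on which A2 has $T(\epsilon)\ge c\kappa\bar\alpha^2\epsilon^{-4}$.
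\end{enumerate}
\end{theorem}
\begin{proof}
We first treat $\bar\alpha=\sqrt2$. Let $\epsilon_0=c_0B^{-1/2}/2$, and take the largest $d$ with $c_0M^{-1/2}>2\epsilon$. Then $\sigma/2>\epsilon$, $M\ge c_0^2/(8\epsilon^2)$, and $d=O(\log(1/\epsilon))$.

Two observations will be used in both parts. First, setting $u=s$ in \eqref{eq:cert} shows that $\bmu$ vanishes on the support of $\Gamma(s)$. So for $0<\gamma\le2$, the vector $\bxi=\h1-\gamma\bmu$ satisfies
\begin{equation}\label{eq:xi}
\bxi\in\partial\|\Gamma(s)\|_1,\qquad
\ip{\bxi-\gamma\h y}{\Gamma(u)}=1-\gamma\ip{\h y}{\Gamma(s)}\quad\text{for all }u .
\end{equation}
Second, if the entries of $\h e$ sum to zero, then its positive and negative parts have equal $L_1$ norms, and so $\|\h e\|_1\ge\sqrt2\|\h e\|$. Normalizing an unbounded sequence and passing to a limit, we obtain:
\begin{equation}\label{eq:bdd}
\text{a set on which $\sup\alpha(\h x)<\sqrt2$ and $\h1^T\h x$ is bounded is itself bounded.}
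\end{equation}

\emph{Part (a).} Let the feasible set be the affine hull of $\Gamma(\R)$. It lies in $\{\h1^T\h x=1\}$, so it has the form $\{A\h x=\h b\}$ with $A$ of full row rank and $\h b\ne\h0$. The point $\x0=\Gamma(0)$ is an $L_1$ minimizer, and $\alpha_0\le4/3$. Every subproblem is coercive, because $\|\h v_k\|<\sqrt2$ and the entries of each vector in $\ker A$ sum to zero. The iterates are bounded by \eqref{eq:bdd}.

Suppose that $\x k=\Gamma(t)$ with $0\le t\le M-2$, and let $\lambda=\lambda(\x k)\in[1,16/9]$. Apply Lemma~\ref{lem:curve}(c) with $\omega=1+\beta_k/\lambda$. Then $\lambda\h y=\h v_k-\beta_k(\Gamma(s)-\Gamma(t))$. By \eqref{eq:xi} with $\gamma=\lambda$, the vector $\bxi-\lambda\h y$ is orthogonal to $\ker A$. Thus \eqref{eq:opt} holds with $\x{k+1}=\Gamma(s)$, where $t<s<t+2$.

The function $g$ is constant along the curve, so every element of $\partial g(\Gamma(t))$ has a nonpositive inner product with $\Gamma'(t+)$. Therefore
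\begin{equation}\label{eq:reslow}
\rho(\Gamma(t))\ge\lambda\ip{\Gamma(t)}{\Gamma'(t+)}/\sigma\ge\sigma/2>\epsilon .
\end{equation}
It follows that $T(\epsilon)>(M-2)/2$.

\emph{Part (b), a slow run.} Let $V=\operatorname{span}\Gamma(\R)$. For $\delta\ge0$, consider the feasible set
\[
\mathcal F_\delta=\big\{\big(\tfrac12+\delta\h1^T\h z,\ \tfrac12-\delta\h1^T\h z,\ \h z\big):\h z\in V\big\}.
\]
We start at $\h z^{(0)}=20\,\Gamma(0)$ and take $\beta=\kappa/21$. For $\delta\le1/40$ we have $\|\x0\|_1=21$ and $\alpha_0\le21/15<\sqrt2$.

Let $\delta=0$ for now. Suppose that $\h z=\h z^{(k)}$ equals $\theta\Gamma(t)$, where $\theta>0$, $0\le t\le M-2$, and $\|\h z\|\ge15$. Then $\lambda=\alpha_k/r_k\le1$, and the definition of $\lambda$ gives
\begin{equation}\label{eq:drift}
\lambda\|\h z\|^2-\|\h z\|_1=1-\lambda/2\ge1/2 .
\end{equation}
In particular, $\lambda\theta\ge\lambda\theta\|\Gamma(t)\|^2>1$. The argument for \eqref{eq:reslow} then gives $\rho_k\ge\lambda\theta\sigma/2>\epsilon$.

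For $\omega>1$, let $s$ and $\h y$ be given by Lemma~\ref{lem:curve}(c). By \eqref{eq:cert}, $\Gamma(s)$ is the projection of $\frac{\omega}{\omega-1}\Gamma(t)$ onto the convex hull of the curve. Hence $\Gamma(s)$ and $\h y$ depend continuously on $\omega$, and so does
\[
(\lambda+\beta)\theta\ip{\h y}{\Gamma(s)}-\omega .
\]
This expression is positive for $\omega$ near $1$, since $\ip{\h y}{\Gamma(s)}\ge\ip{\h y}{\Gamma(t)}\to\|\Gamma(t)\|^2$ as $\omega\downarrow1$. It tends to $-\infty$ as $\omega\to\infty$, since $\|\h y-\Gamma(s)\|\le2\sigma$. Choose an $\omega>1$ at which it vanishes, and set
\[
\gamma=\frac{(\lambda+\beta)\theta}{\omega}=\frac1{\ip{\h y}{\Gamma(s)}},\qquad
\h z'=\frac{\gamma(\omega-1)}{\beta}\,\Gamma(s).
\]
We have $\gamma\le2$, because $\ip{\h y}{\Gamma(s)}\ge\frac34(\frac34-2\sigma)\ge\frac12$. Also, $\lambda\h z-\beta(\h z'-\h z)=\gamma\h y$, and \eqref{eq:xi} shows that $\bxi-\gamma\h y\perp V$. Thus \eqref{eq:opt} holds and $\h z^{(k+1)}=\h z'$. By \eqref{eq:drift},
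\[
\beta\ip{\h z'-\h z}{\h z}=\lambda\|\h z\|^2-\ip{\bxi}{\h z}\ge\tfrac12,
\qquad\text{so}\qquad\|\h z'\|^2\ge\|\h z\|^2+1/\beta .
\]
Finally, $\omega\ge\beta\theta/2\ge\beta\|\h z\|/2$, so $s-t\le\min\{2,4/(\beta\|\h z\|)\}$.

By induction, $\h z^{(k)}$ is a positive multiple of some $\Gamma(t_k)$, with $\|\h z^{(k)}\|^2\ge225+k/\beta$ and
\[
0\le t_k\le2+\sum_{i=1}^{k-1}\frac4{\sqrt{\beta i}}\le2+8\sqrt{k/\beta},
\]
as long as the right side is at most $M-2$. Therefore $\rho_k>\epsilon$ for all $k\le N:=\lfloor\beta(M-4)^2/64\rfloor$, and $N+1\ge c\kappa\epsilon^{-4}$.

\emph{Part (b), making the run bounded.} As a function of $\h z\in V$, the objective in \eqref{eq:scheme} is $\beta$-strongly convex, and it depends continuously on $\delta$ and on the current iterate. So each of $\x0,\dots,\x N$ is continuous in $\delta$. If $\rho_k\le\epsilon$ held along a sequence $\delta\downarrow0$, the corresponding subgradients would be bounded. Passing to the limit in the subgradient inequality would then give $\rho_k\le\epsilon$ for $\delta=0$. We may therefore fix $\delta\in(0,1/40]$ with $T(\epsilon)>N$.

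By \eqref{eq:bdd}, there is an $R\ge r_0$ such that $r_{k+1}>R$ implies $|\delta\h1^T\h z^{(k+1)}|>\frac12$. In that case the first two entries of $\x{k+1}$ have opposite signs, so every $\bxi\in\partial\|\x{k+1}\|_1$ is orthogonal to $\h p=(\frac12,\frac12,\h0)\in\mathcal F_\delta$. Moreover, $\ip{\Delta_k}{\h p}=0$ and $\ip{\h v_k}{\h p}>0$. Pairing \eqref{eq:opt} with $\x{k+1}-\h p\in\ker A$ gives
\[
\beta r_{k+1}(r_{k+1}-r_k)\le\beta\ip{\Delta_k}{\x{k+1}}\le\ip{\h v_k}{\x{k+1}}-\|\x{k+1}\|_1\le r_{k+1}(\alpha_k-\alpha_{k+1}).
\]
Summing from the last index at which the norm was at most $R$, we get $r_k\le R+\alpha_0/\beta$ for all $k$.

\emph{General $\bar\alpha$.} Let $J=\lfloor\bar\alpha^2/2\rfloor\ge\bar\alpha^2/4$. Take the instances above for $\epsilon/\sqrt J$ and $\kappa/J$, and replace each coordinate by $J$ equal copies. This leaves $\lambda$ unchanged and multiplies the objective in \eqref{eq:scheme} by $J$, so the iterates are copied as well. The ratio is multiplied by $\sqrt J$ and the $L_1$ norm by $J$. Averaging a subgradient over the copies gives a subgradient of the original $g$, so the residual is multiplied by at least $\sqrt J$. Both claims follow.
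\end{proof}

\begin{remark}
The exponent $4$ does not come from using $\rho$ instead of $\Phi$. In the slow run, $(\beta+\lambda)(\h z'-\h z)=\lambda\h z'-\gamma\h y$. We have $\ip{\h y}{\Gamma'(s+)}\le0$ by \eqref{eq:cert}. We also have $\lambda\|\h z'\|_1\ge1$, by \eqref{eq:drift} at the next iterate, since $\lambda$ decreases along the run. Pairing with $\Gamma'(s+)$ gives $\|\Phi(\x k)\|\ge\beta\sigma/(2\beta+2)$ for $k\le N$. For fixed $\kappa$, this is of order $\epsilon$.
\end{remark}

\section{Discussions}\label{sec:disc}
Let $\bar\alpha\ge\sqrt2$, $\kappa>0$, and $0<\epsilon<\epsilon_0$. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that, over all runs of A2 with $\alpha_0\le\bar\alpha$ and $\beta\|\x0\|_1=\kappa$,
\[
\sup T(\epsilon)=\Theta\big(\bar\alpha^2(\epsilon^{-2}+\kappa\epsilon^{-4})\big)
\]
with absolute constants. The same formula holds if the supremum is restricted to bounded runs, which converge by Remark~\ref{rem:conv}. Thus the assumption made in \cite{WYRL,ZYP} does not improve the worst case. Theorems~\ref{thm:scaled} and~\ref{thm:lower}(a) show that the scaled rule is optimal, up to a constant, among all ways of choosing $\beta_k$.

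The exponent $2$ in Theorem~\ref{thm:fixed}(a) is attained for $n=2$. Take $A=[1\ \ 0]$, $b=1$, $\x0=(1,2)$, and any $\beta>0$. Then $\x k=(1,z_k)$, where
\[
z_{k+1}=z_k+\rho_k/\beta,\qquad\rho_k=\frac{z_k-1}{1+z_k^2}\ge\frac2{5z_k}.
\]
Lemma~\ref{lem:growth} gives $z_k=O(\sqrt k)$, so $T(\epsilon)=\Omega(\epsilon^{-2})$. Here $z_k\to\infty$, as anticipated for zero columns in \cite[Remark 3]{WYRL}. An unconditional theorem therefore cannot assert convergence of the iterates themselves.

An exponential factor in $n$ is necessary in both parts of Theorem~\ref{thm:fixed}. For part (a), Theorem~\ref{thm:lower}(b) with $\kappa=1$ and $\bar\alpha=\sqrt2$ gives $\epsilon^2T(\epsilon)\ge c\epsilon^{-2}=2^{\Omega(n)}$. For part (b), the instance of Theorem~\ref{thm:lower}(a) with $\bar\alpha=\sqrt2$ and $\beta=1$ has $T(\epsilon)=2^{\Omega(n)}$ and $\log(1/\epsilon)=O(n)$. Its feasible points satisfy $\h1^T\h x=1$, so $L\le\sqrt n$ and $2\|\h x\|^2\le\|\h x\|_1^2+1$. Since $\alpha_k\le4/3$, we can take $R=3$.

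\section{Conclusions and future works}\label{sec:concl}
We replaced the conditional convergence theorem for $L_1/L_2$-A2 by an unconditional iteration bound and proved a matching lower bound in logarithmic dimension. We also showed that rescaling the proximal parameter reduces the complexity from $\epsilon^{-4}$ to the optimal $\epsilon^{-2}$. The hard instances are highly structured and their constants are not optimized, so they say little about typical sensing matrices. Two questions remain open: the best base of the exponential in Theorem~\ref{thm:fixed}, and the number of iterations for random matrices.

\appendix
\subsection{Proof of Lemma~\ref{lem:dec}}
\begin{proof}
We apply the subgradient inequality from \eqref{eq:opt} at the point $\x k$. Since $\ip{\h v_k}{\x k}=\|\x k\|_1$, it reads
\[
\|\x{k+1}\|_1+\beta_k\|\Delta_k\|^2\le\ip{\h v_k}{\x{k+1}} .
\]
The right side is at most $\alpha_kr_{k+1}$, which proves \eqref{eq:dec1} and the monotonicity. Multiplying the same inequality by $\lambda(\x{k+1})$ gives $\ip{\h v_k}{\h v_{k+1}}\ge\alpha_{k+1}^2$. Hence
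\[
\|\h v_k-\h v_{k+1}\|^2\le\alpha_k^2-\alpha_{k+1}^2\le2\alpha_0(\alpha_k-\alpha_{k+1}).
\]
By \eqref{eq:opt}, $\rho_{k+1}^2\le2\|\h v_k-\h v_{k+1}\|^2+2\beta_k^2\|\Delta_k\|^2$, and \eqref{eq:dec2} follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:growth}}
\begin{proof}
The subgradient inequality at the point $\x0$ gives
\begin{align*}
\beta\ip{\Delta_k}{\x{k+1}-\x0}&\le\|\x0\|_1-\ip{\h v_k}{\x0}+\ip{\h v_k}{\x{k+1}}-\|\x{k+1}\|_1\\
&\le2\|\x0\|_1+r_{k+1}(\alpha_k-\alpha_{k+1}),
\end{align*}
where we used $\|\h v_k\|r_0\le\alpha_0r_0=\|\x0\|_1$. Also,
\[
\|\x{k+1}-\x0\|^2-\|\x k-\x0\|^2\le2\ip{\Delta_k}{\x{k+1}-\x0}.
\]
Summing, we get $\beta^2\|\x k-\x0\|^2\le4\kappa N+2\alpha_0\beta R_N$ for $k\le N$. Since $\beta r_0=\kappa/\alpha_0$,
\[
\beta R_N\le\kappa/\alpha_0+2\sqrt{\kappa N}+\sqrt{2\alpha_0\beta R_N}.
\]
The last term is at most $\alpha_0+\beta R_N/2$, which proves the lemma.
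\end{proof}

\subsection{Proof of Lemma~\ref{lem:sard}}
\begin{proof}
Write $\h s=\operatorname{sign}(\h x)$, $\alpha=\alpha(\h x)$, and $\h u=\h x/\|\h x\|$. Among the vectors supported in the support of $\h s$, let $Z$ be the subspace with $A\h z=\h0$, and $W$ the subspace with $A\h z\in\R\h b$. Put $\nu_1=\|P_W\h s\|$ and $\nu_2=\|P_Z\h s\|$, where $P$ denotes orthogonal projection.

The vector $\h p=\h x-P_Z\h x$ is feasible, and $W=Z\oplus\R\h p$ is an orthogonal sum. Let $\chi=\|\h p\|/\|\h x\|$. Then $1/(L\|\h x\|)\le\chi\le1$ and $\|P_Z\h u\|=\sqrt{1-\chi^2}$. Decompose
\[
P_W\h s-\alpha\h u=\h e+a\,\h p/\|\h p\|,\qquad\h e\in Z,\ a\in\R .
\]
Every element of $\partial g(\h x)$ has projection $P_Z\h s$ onto $Z$, so $\|\h e\|\le\rho(\h x)$. The left side is orthogonal to $\h u$, because $\ip{\h s}{\h u}=\alpha$. Hence
\[
\nu_1^2-\alpha^2=\|\h e\|^2+a^2,\qquad|a|\chi\le\|\h e\|\sqrt{1-\chi^2}.
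\]
Thus $0\le\nu_1^2-\alpha^2\le\|\h e\|^2/\chi^2$. As $\nu_1+\alpha\ge2$, the second claim follows.

For the first claim, we distinguish two cases. If $|a|\le\alpha\chi$, then $a^2\le\alpha\|\h e\|$, and so $\nu_1\le\alpha+\|\h e\|$. Otherwise, $\alpha\chi^2\le\|\h e\|$. Since $P_Z\h s=\alpha P_Z\h u+\h e$, we then have $|\nu_2-\alpha|\le\|\h e\|+\alpha\chi^2\le2\|\h e\|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:curve}}
\begin{proof}
We build an unnormalized curve and rescale it at the end. It involves two large constants: $B$ is fixed first, and $K$ afterwards. The symbol $C_B$ denotes constants depending only on $B$. The notation $o(\cdot)$ refers to $B\to\infty$, uniformly in all other parameters.

\emph{Step 1: the curve.} Let $h_0=1$ and $h_j=2^{j-1}B$ for $j\ge1$, so that $M=h_d$. The points of $h_j\mathbb Z$ are the \emph{nodes} of level $j$, and the intervals between consecutive nodes are its \emph{cells}. For $0\le j\le d$, let $\mathcal S_j$ be the space of continuous $4h_{j+1}$-periodic functions that are affine on these cells. One period contains $4B$ nodes if $j=0$, and $8$ nodes if $j\ge1$. Let $\bpsi_j(u)$ be the vector of periodic hat functions, so that
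\begin{equation}\label{eq:hat}
f(u)=\sum_if(ih_j)\psi_{j,i}(u)\qquad\text{for }f\in\mathcal S_j .
\end{equation}
The entries of $\bpsi_j(u)$ are nonnegative, sum to one, and are supported on two cyclically adjacent indices.

Let $\h o(u)\in\R^2$ traverse a regular $4B$-gon centered at the origin, at constant speed, with the vertices at integer $u$. Let its squared side length be $\frac12B^{-1/2}$ and its circumradius be $R_B$. With $S$ the cyclic shift, define
\begin{align*}
\Gamma_0&=\big(B^{-1/2}\bpsi_0,\ B^{-1/2}(\bpsi_0+\h c_0),\ R_B\h1+\h o,\ R_B\h1-\h o\big),\\
\Gamma_j&=\sqrt{h_j}\,\big(\bpsi_j,\ \bpsi_j+\h c_j,\ \bpsi_j+S\bpsi_j\big),\qquad1\le j\le d,\\
\Gamma&=\big(K\sqrt M,\ \Gamma_0,\ \Gamma_1,\dots,\Gamma_d\big).
\end{align*}
The constant offsets $\h c_j\ge\h0$ are chosen in Step 3. The curve has $24d+8B+5$ nonnegative entries, and their sum $H$ does not depend on $u$. The entries of $\Gamma_j$ lie in $\mathcal S_j$.

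The squared speeds of the blocks are $E_0=B^{-1/2}+4/B$ and $E_j=6/h_j$ for $j\ge1$. Put $E'=\sum_{j=1}^dE_j\le12/B$. The squared speed of $\Gamma$ is $E=E_0+E'=B^{-1/2}(1+o(1))$. The polygon accounts for all but $o(E)$ of this, and it turns by $\pi/(2B)$ at each vertex. Hence all one-sided derivatives satisfy
\begin{equation}\label{eq:straight}
\|\Gamma'(u)-\Gamma'(u')\|=o(\sqrt E)\qquad\text{for }|u-u'|\le2 .
\end{equation}
A chord of a circle is at least $2/\pi$ times the shorter arc, and $\h o$ is within $O(B^{-5/4})$ of the uniform parametrization of its circumcircle. So for large $B$,
\begin{equation}\label{eq:chord}
\|\Gamma_0(u)-\Gamma_0(s)\|\ge\tfrac12\sqrt E\,|u-s|\qquad\text{for }1\le|u-s|\le2B .
\end{equation}
We also require $B>65$ and $30E\le1$.

\emph{Step 2: splitting the squared distance.} Fix $s\in\R$. For $j\ge1$, let $I_j$ be the union of a level-$j$ cell containing $s$ and its two neighbors. Then
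\[
[s-h_j,s+h_j]\subset I_j\subset[s-2h_j,s+2h_j]\subset I_{j+1}.
\]
Of the eight nodes in a period, four are represented in $I_j$. We call the other four \emph{far}.

Let $\tau_j(u)=\operatorname{dist}(u,2h_j\mathbb Z)$ and $U_j(u)=(\tau_j(u)-\tau_j(s))^2$. On each cell of level $j$, both $U_j$ and $U_{j+1}$ are monic quadratics. Moreover, $\tau_j=\operatorname{dist}(\tau_{j+1},2h_j\mathbb Z)$ is a $1$-Lipschitz function of $\tau_{j+1}$. Therefore, for $1\le j\le d$,
\begin{equation}\label{eq:fold}
U_{j+1}-U_j\in\mathcal S_j,\qquad0\le U_{j+1}-U_j\le4h_j^2 .
\end{equation}

Next, let $Q$ be the $8\times8$ matrix with $Q_{ii'}=0$ for equal or cyclically adjacent indices. For the other pairs, let $Q_{ii'}=2$ if $i-i'$ is odd and $Q_{ii'}=8$ if it is even. We claim that, for $1\le j\le d$,
\begin{equation}\label{eq:kernel}
\|\Gamma_j(u)-\Gamma_j(s)\|^2-E_jU_j(u)=h_j\,\bpsi_j(u)^TQ\,\bpsi_j(s).
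\end{equation}
The squared distance between the values of $\Gamma_j$ at two distinct nodes of a period is $6h_j$ if they are adjacent, and $8h_j$ otherwise. For $\sqrt{E_j}\,\tau_j$ it is $6h_j$ if $i-i'$ is odd, and $0$ otherwise. The difference is $h_jQ_{ii'}$. Now use the identity
\[
\Big\|\sum_iw_i\h y_i\Big\|^2=-\frac12\sum_{i,i'}w_iw_{i'}\|\h y_i-\h y_{i'}\|^2\qquad\text{when }\sum_iw_i=0,
\]
with $\h w=\bpsi_j(u)-\bpsi_j(s)$. The left side of \eqref{eq:kernel} equals $-\frac12h_j\h w^TQ\h w$. Since $\bpsi_j^TQ\bpsi_j\equiv0$, the claim follows.

Let $q$ be the $1$-periodic function with $q(u)=u(1-u)$ on $[0,1]$. Define
\begin{align*}
G_0(u)&=\|\Gamma_0(u)-\Gamma_0(s)\|^2+E'U_1(u)+E\big(q(u)-q(s)\big),\\
G_j(u)&=h_j\bpsi_j(u)^TQ\bpsi_j(s)+\Big(\sum_{l=j+1}^dE_l\Big)\big(U_{j+1}(u)-U_j(u)\big),\qquad1\le j\le d .
\end{align*}
Summing \eqref{eq:kernel} over $j$ gives
\begin{equation}\label{eq:split}
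\|\Gamma(u)-\Gamma(s)\|^2+E\big(q(u)-q(s)\big)=\sum_{j=0}^dG_j(u).
\end{equation}
The quadratic terms of $G_0$ cancel on each unit cell, so $G_0\in\mathcal S_0$. Also $|G_0|\le C_B$. For $j\ge1$, \eqref{eq:fold} and $\sum_{l>j}E_l\le6/h_j$ give
\begin{equation}\label{eq:margin}
G_j\in\mathcal S_j,\qquad0\le G_j\le32h_j,\qquad G_j\ge2h_j\text{ at the far nodes}.
\end{equation}
The last property holds because a far node is neither equal nor adjacent to an endpoint of the middle cell of $I_j$. Finally, $\sum_{j\ge1}G_j(u)\le\sum_{j\ge1}\|\Gamma_j(u)-\Gamma_j(s)\|^2\le E(u-s)^2$. Being nonnegative and piecewise affine, each $G_j$ with $j\ge1$ therefore vanishes near $s$. None of these functions depends on $K$ or on the offsets.

\emph{Step 3: the offsets.} Let $\ell\in\mathcal S_d$ be the triangle wave of slope $\pm1$ with $\ell(u)=u$ on $[-2M,2M]$. Let $\Gamma^\circ$ be the curve with zero offsets. Expanding the square in \eqref{eq:split} with $s=0$ yields
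\[
\|\Gamma^\circ(u)\|^2+Eq(u)-2E\ell(u)=\text{const}+\sum_{j=0}^df_j(u),
\]
where $f_j=G_j+2\ip{\Gamma_j^\circ(0)}{\Gamma_j^\circ}$, with $-2E\ell$ added for $j=d$. Thus $f_j\in\mathcal S_j$ and $|f_j|\le C_Bh_j$.

Up to a constant, the offset $\h c_j$ adds $2h_j\ip{\h c_j}{\bpsi_j(u)}$ to the squared norm, with $2/B$ in place of $2h_j$ when $j=0$. By \eqref{eq:hat}, we can make this term equal to $\max f_j-f_j(u)$, with the entries of $\h c_j$ in $[0,C_B]$. Then
\begin{equation}\label{eq:norm}
\|\Gamma(u)\|^2=\text{const}+2E\ell(u)-Eq(u),\qquad K\sqrt M\le\|\Gamma(u)\|\le H\le(K+C_B)\sqrt M .
\end{equation}
Since $|q'|\le1$, it follows that
\begin{equation}\label{eq:slope}
E/2\le\ip{\Gamma(u)}{\Gamma'(u\pm)}\le3E/2\qquad\text{for }0\le u\le M .
\end{equation}

\emph{Step 4: the choice of $s$.} Given $t$ and $\omega$, let $s$ minimize
\[
\phi(u)=\tfrac\omega2\|\Gamma(u)-\Gamma(t)\|^2-\tfrac12\|\Gamma(u)\|^2
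\]
over $[t,t+2/\omega]$. By \eqref{eq:slope}, $\phi'(t+)<0$. By \eqref{eq:straight} and \eqref{eq:slope}, the left derivative at the other endpoint is at least $2E(1-o(1))-3E/2$, which is positive for large $B$. So $s$ is an interior point.

Put $\h a=\omega(\Gamma(s)-\Gamma(t))$, whose blocks satisfy $\|\h a_j\|\le2\sqrt{E_j}$. Let $\h y=\Gamma(s)-\h a$ and $F(u)=\ip{\h y}{\Gamma(s)-\Gamma(u)}$. The functions $F$ and $\phi$ have the same one-sided derivatives at $s$, so
\begin{equation}\label{eq:first}
F(s)=0,\qquad F'(s-)\le0\le F'(s+).
\end{equation}
By \eqref{eq:split} and \eqref{eq:norm},
\[
F(u)=\tfrac12\|\Gamma(u)-\Gamma(s)\|^2-\tfrac12\big(\|\Gamma(u)\|^2-\|\Gamma(s)\|^2\big)+\ip{\h a}{\Gamma(u)-\Gamma(s)}=\sum_{j=0}^d\big(\tfrac12G_j+P_j\big)(u).
\]
Here $P_j(u)=\ip{\h a_j}{\Gamma_j(u)-\Gamma_j(s)}$, with $-E(\ell(u)-\ell(s))$ added for $j=d$. Each $P_j$ lies in $\mathcal S_j$ and vanishes at $s$. Their Lipschitz constants sum to at most $3E$, and that of $P_0$ is at most $2E$.

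\emph{Step 5: nonnegative pieces at levels $j\ge1$.} The $P_j$ may be negative near $s$, so we pass their local parts down to level $0$. For $1\le j\le d$, let $\Pi_j$ be the continuous $4h_j$-periodic function that is affine on the cells of level $j$ and equals $\sum_{l\ge j}P_l$ on $I_j$. Then $\Pi_j\in\mathcal S_j\cap\mathcal S_{j-1}$ and $|\Pi_j|\le6Eh_j$. With $\Pi_{d+1}=0$, set
\[
F_0=\tfrac12G_0+P_0+\Pi_1,\qquad F_j=\tfrac12G_j+(P_j+\Pi_{j+1}-\Pi_j)\quad(1\le j\le d).
\]
Then $F_j\in\mathcal S_j$ and $F=\sum_jF_j$.

Let $j\ge1$. The term in parentheses vanishes on $I_j$, because $I_j\subset I_{j+1}$. By periodicity $|P_j|\le12Eh_j$, so this term is at most $(12+12+6)Eh_j\le h_j$ in absolute value. By \eqref{eq:margin}, $F_j$ is nonnegative at the nodes in $I_j$ and at the far nodes. Hence $0\le F_j\le17h_j$ everywhere. Each such $F_j$ also vanishes near $s$, so \eqref{eq:first} holds for $F_0$.

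\emph{Step 6: level $0$.} We show that $F_0\ge0$. By periodicity, it suffices to consider $|u-s|\le2B$. We have $|\Pi_1(u)|\le3E|u-s|$ on $I_1$, and $|\Pi_1(u)|\le6EB\le6E|u-s|$ outside $I_1$. So for $65\le|u-s|\le2B$, \eqref{eq:chord} and $0\le q\le\frac14$ give
\[
F_0(u)\ge E\big(\tfrac18|u-s|^2-\tfrac18-8|u-s|\big)>0 .
\]
The interval $[s-65,s+65]$ lies in $I_1\cap[-2M,2M]$. On it,
\[
F_0(u)=\tfrac E2\big(q(u)-q(s)\big)+\tfrac12\|\Gamma_0(u)-\Gamma_0(s)\|^2+\tfrac{E'}2U_1(u)+\ip{\h a}{\Gamma(u)-\Gamma(s)}-E(u-s).
\]
At an integer in this interval, the derivative of the first term jumps by $+E$. By \eqref{eq:straight}, the jumps from the second and fourth terms are at most $65\sqrt E\cdot o(\sqrt E)$ and $2\sqrt E\cdot o(\sqrt E)$ in absolute value. The jump from the third is at most $130E'=o(E)$ in absolute value. So for large $B$, all the jumps of $F_0'$ are positive. As $F_0$ is affine between integers, it is convex on the interval, and \eqref{eq:first} gives $F_0\ge0$ there. Also $F_0\le C_B$. We now fix $B$.

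\emph{Step 7: normalization.} By \eqref{eq:hat}, each $F_j$ is a nonnegative combination of the entries of the first sub-block of $\Gamma_j$. The coefficients are at most $17\sqrt{h_j}$ for $j\ge1$, and at most $C_B$ for $j=0$. Therefore $F(u)=\ip{\bmu}{\Gamma(u)}$ for a vector $\bmu$ with entries in $[0,C_B\sqrt M]$.

Replace $\Gamma$, $\h y$, and $\bmu$ by $\Gamma/H$, $\h y/H$, and $\bmu/H$. This preserves \eqref{eq:cert}, and the speed becomes $\sigma=\sqrt E/H$. By \eqref{eq:norm}, a large absolute constant $K$ ensures that $H\le\frac43K\sqrt M$, that $\sigma\le1/24$, and that the entries of the new $\bmu$ are at most $1$. This proves (c), and also (a) with $c_0=3B^{-1/4}/(4K)$. Part (b) follows from \eqref{eq:slope}.
\end{proof}

\end{document}
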